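# A Dichotomy for Adversarially Robust PAC Learning: Conjunctions or Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning under error-region adversarial risk, where the adversary wins by moving a test instance to a nearby point on which the hypothesis and the ground truth disagree. Diochnos, Mahloujifar and Mahmoody asked which problems are learnable in this model, and with how many samples. We answer both questions on the uniform Boolean cube, for every budget of $\omega(\log n)$ bit flips and every concept class that is closed under substituting constants and literals for variables.

We first prove a structure theorem. Either such a class contains arbitrarily long conjunctions or disjunctions, or each of its concepts is a function of boundedly many polynomials of bounded degree over prime fields of bounded size.

We then show that this is exactly the boundary of robust learning. In the first case, resisting $b$ flips takes $\Omega(2^b)$ samples under every distribution, and a hybrid attack that also removes an $O(2^{-b})$ fraction of the training set makes learning impossible. In the second case, the sample complexity is $\Theta(n^s+\log n)$ for an integer $s$, even against unlimited flips and a constant rate of poisoning.

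## 1 Introduction

A learner receives examples labeled by an unknown concept $c$ and must produce a hypothesis $h$ that agrees with $c$ on most fresh instances. Since the discovery of adversarial examples [4, 21], one also asks that this agreement survive small changes to the instance. We study when this is possible on $\{0,1\}^n$, against an adversary who may flip $b$ bits.

**Error-region adversarial risk.** We use the definition formalized in [6]. The adversary succeeds if it turns $x$ into a point $\tilde x$ with $h(\tilde x)\ne c(\tilde x)$. The target itself has adversarial risk zero, so any obstacle comes from having to learn it.

**Corrupted-input adversarial risk.** In another common definition, the adversary aims for $h(\tilde x)\neq c(x)$. There, finite VC dimension suffices for learning [18]; see [14] for optimal rates. These results do not carry over to the error-region risk.

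Diochnos, Mahloujifar and Mahmoody [7] began the study of PAC learning under the error-region risk. For concentrated distributions and classes containing very close pairs of concepts, they proved a lower bound of $2^{\Omega(b^2/n)}$ samples. They also introduced *hybrid* attacks, and ruled out learning when $\widetilde O(\sqrt n)$ flips follow the removal of an inverse polynomial fraction of the training set. Gourdeau, Kanade, Kwiatkowska and Worrell [11, 12] showed that conjunctions need $2^{\Omega(b)}$ samples under the uniform distribution, and that decision lists can be learned against $\log n$ flips. Parities, in contrast, resist every budget, because they can be learned exactly.

These works give obstacles and examples. They leave open the general question of [7], which we study in the following form.

> *Is algebraic structure, as in parities, the only way for a natural concept class to withstand more than logarithmically many flips? If a class does withstand them, how many samples does it need?*

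### 1.1 Our Contribution

We consider *minor-closed* classes, in which replacing variables by constants or literals turns a concept into a concept. Halfspaces, decision lists, juntas, low-degree polynomials and polynomial threshold functions are examples.

**Result 1: classes without long conjunctions are algebraic.** Suppose a minor-closed class omits the AND and the OR of some number of variables. We prove that there is a constant $r$ such that every concept, in every dimension, equals
$$\Phi\big(P_1(x),\dots,P_r(x)\big)$$
for some function $\Phi$ and polynomials $P_i$ of degree at most $r$ over prime fields of size at most $r$. The representation is exact, and several characteristics may be needed at once.

Such functions arise from programs over nilpotent groups, and it has long been known that they cannot compute long conjunctions [3, 20]. Our theorem is the converse: the absence of long conjunctions, with no computational assumption, forces this form.

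**Result 2: the sample complexity of robust learning.** For any budget $b=\omega(\log n)$, a minor-closed class is robustly learnable from polynomially many uniform examples if and only if it is algebraic in the above sense. The same condition characterizes learnability under hybrid attacks, even with unlimited samples. For every such class we determine the sample complexity up to a constant factor. It is $\Theta(\log n)$ or $\Theta(n^s)$ for a positive *integer* $s$.

This also addresses the question in [7] of where super-polynomial lower bounds begin. For a minor-closed class, they hold at every budget $\omega(\log n)$ or at no budget at all. By the result on decision lists in [12], the logarithm cannot be lowered.

**Remark 1.1 (The need for closure).** Any family of $2^{\mathrm{poly}(n)}$ functions at constant pairwise distance can be learned exactly, including a family of random functions. So some closure assumption is necessary for a structure theorem.

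**Techniques and earlier ideas.** The proof of Result 1 has four steps. **(I)** Excluding conjunctions implies that the label at one vertex of any $k$-dimensional minor is determined by the other labels. **(II)** On an abelian group, this property forces polynomial structure. **(III)** After a few variables are deleted, every small restriction of a concept extends to such a group. **(IV)** The resulting local representations can be made unique, and then glued together.

The property in (I) is the uniqueness axiom of parallelepiped structures and nilspaces [1, 15]. Those theories also assume that partial cubes can be completed, which we cannot assume. The cube groups we use and their product expansions are standard there. Step (II) follows ideas from topological dynamics [8, 10, 16], and parallels the Sylow decomposition and polynomial structure known in ergodic theory [17]. We give a direct proof of the form we need. Step (III) uses languages with a neutral letter, as in [5]. The main new difficulty is in (III) and (IV), since minors of the Boolean cube do not supply the group structure that these theories need. Our lower bound for classes with long conjunctions is a simple variant of arguments in [7, 12]. The new point is that there is no other obstacle.

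## 2 Defining Robust PAC Learning for Minor-Closed Classes

**Notation.** We identify points of $\{0,1\}^n$ with subsets of $[n]$. We write $\mathbf 1$ for the all-ones point and $x_S=\prod_{i\in S}x_i$. The restriction of $f$ to subsets of $W$ is $f|_W$. To *delete* a variable is to fix it to $0$. The degree of a map $\{0,1\}^n\to\mathbb F_p$ is that of its multilinear polynomial, with $\deg 0=-1$.

Labels come from a fixed finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. A concept class is a sequence $\mathcal C=(\mathcal C_n)$ of sets of functions $\{0,1\}^n\to\mathcal Y$. We assume that it contains a nonconstant function. Learners may be randomized and may output any deterministic hypothesis.

**Evasion attacks.** An evasion attacker with budget $b$ knows $c$ and $h$, and flips at most $b$ bits of the test instance. The best such attacker succeeds with probability
$$\mathsf{AdvRisk}_b(D,c,h)=\Pr_{x\gets D}\big[\exists\,\tilde x:\ \mathsf d(x,\tilde x)\le b,\ h(\tilde x)\ne c(\tilde x)\big],$$
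where $\mathsf d$ is the Hamming distance.

**Poisoning and hybrid attacks.** A $\lambda$-poisoning attacker sees $c$ and the $m$ training examples. It removes at most $\lambda m$ of them and inserts at most $\lambda m$ arbitrary examples. A $(\lambda,b)$-hybrid attack is $\lambda$-poisoning followed by evasion with budget $b$.

**Definition 2.1 (Robust PAC learning, after [7]).** A learner $(\varepsilon,\delta)$-learns $\mathcal C_n$ from $m$ samples of $D$ under $(\lambda,b)$-hybrid attacks if, for every target $c\in\mathcal C_n$ and every $\lambda$-poisoning attacker, its output satisfies $\mathsf{AdvRisk}_b(D,c,h)\le\varepsilon$ with probability at least $1-\delta$. Learning under evasion attacks is the case $\lambda=0$.

**Definition 2.2 (Minors).** A *substitution* is a map $\pi:\{0,1\}^\ell\to\{0,1\}^n$ in which each output coordinate is a constant, an input variable or a negated input variable. The function $f\circ\pi$ is a *minor* of $f$. A class is *minor-closed* if it contains all minors of its members.

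**Definition 2.3 (Conjunctions and algebraic functions).** A *conjunction of length $\ell\geq 1$* is a function on $\{0,1\}^\ell$ that has one label at a single point and a second label everywhere else. For binary labels, it is an AND or an OR of $\ell$ literals. A class is *conjunction-free* if the conjunctions in it have bounded length.

A function is *$r$-algebraic* if it is a function of at most $r$ polynomials, each of degree at most $r$ over some $\mathbb F_p$ with $p\le r$.

## 3 A Dichotomy for PAC Learning under Evasion and Hybrid Attacks

We first introduce the property that connects conjunctions to algebra.

**Definition 3.1 (Rigidity).** A family of functions on cubes is *$k$-rigid* if no two $k$-variable minors of its members differ at exactly one point. A function $f$ is $k$-rigid if $\{f\}$ is.

Thus a fixed *completion rule* gives the value at any vertex of such a minor from the values at the other vertices.

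We use the finite unions theorem [13]. Given $\ell$ and a number of colors, every coloring of the nonempty subsets of a large enough set admits $\ell$ disjoint nonempty sets whose nonempty unions all have one color.

**Lemma 3.2.**

(a) *A $k$-rigid family is $k'$-rigid for $k'\ge k$. A tuple of $k$-rigid functions on one cube is $k$-rigid. A polynomial of degree less than $k$ is $k$-rigid.*

(b) *Two members of a $k$-rigid family on the same cube that agree on a ball of radius $k-1$ are equal.*

(c) *A $k$-rigid function attains each of its values on a set whose size is bounded in terms of $k$ and the number of values.*

(d) *A minor-closed class is conjunction-free if and only if it is $k$-rigid for some $k$.*

*Proof.* For the first claim of (a), restrict to a face containing the disagreement. For the second, pass to a component that disagrees. For the third, note that a function supported on exactly one point of $\{0,1\}^k$ has degree $k$.

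For (b), take a disagreement nearest to the center. The face spanned by it and the center has dimension at least $k$ and contains only one disagreement.

For (c), let $x$ be an inclusion-minimal set with a given value. Color each nonempty $S\subseteq x$ by $f(x\setminus S)$, which differs from $f(x)$. If $x$ is large, the finite unions theorem gives a minor that is a conjunction of length $k$. This minor differs from a constant minor at exactly one point, a contradiction.

The same comparison shows that a rigid class is conjunction-free. Conversely, suppose two concepts on $k$ variables differ at exactly one point, which we may take to be $\emptyset$. If $k$ is large, there are $\ell$ disjoint nonempty sets on whose nonempty unions both concepts have one common label. One of the concepts has a different label at $\emptyset$, so it has a conjunction of length $\ell$ as a minor. ∎

We now state the main results.

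**Theorem 3.3 (Dichotomy for robust PAC learning).** *Let $\mathcal C$ be minor-closed. All lower bounds below hold for every distribution $D$ on $\{0,1\}^n$, even with $\varepsilon=0.9$ and $\delta=0.49$.*

1. *Suppose $\mathcal C$ is not conjunction-free, and let $8\le b\le n$ be an integer.*

   (a) **Evasion.** *Learning under evasion with budget $b$ requires $m\ge 2^{b-1}-10$ samples.*

   (b) **Hybrid attacks.** *If $\lambda\ge160\cdot2^{-b}$, no number of samples suffices under $(\lambda,b)$-hybrid attacks, even if the attacker only removes examples.*

2. *Suppose $\mathcal C$ is conjunction-free. Then there are integers $r,k\geq 1$ and $s\ge0$, and a constant $\lambda>0$, with the following properties.*

   (a) **Structure.** *Every concept is $r$-algebraic.*

   (b) **Upper bound.** *Under the uniform distribution and $\lambda$-poisoning, $O(n^s+\log n+\log(1/\delta))$ samples suffice to output the target exactly with probability $1-\delta$. The adversarial risk is then zero for every budget.*

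   (c) **Matching lower bound.** *Learning under evasion with any budget $b\ge k-1$ requires $\Omega(n^s+\log n)$ samples.*

**Corollary 3.4.** *Let $\mathcal C$ be minor-closed and $D$ uniform. Fix a budget $b(n)=\omega(\log n)$ with $b(n)\le n$, and a rate $\lambda(n)=n^{-\Theta(1)}$. The following are equivalent.*

(i) *$\mathcal C$ is learnable under evasion with budget $b$ from polynomially many samples.*

(ii) *For all large $n$, $\mathcal C_n$ is learnable under $(\lambda,b)$-hybrid attacks from some finite number of samples.*

(iii) *$\mathcal C$ is conjunction-free.*

(iv) *For some $r$, all concepts of $\mathcal C$ are $r$-algebraic.*

**Examples.** Halfspaces and decision lists fall under Part 1. Juntas of a fixed size fall under Part 2 with $s=0$, and polynomials of degree at most $d$ over $\mathbb F_2$ do so with $s=d$. Boolean functions of one affine form modulo $2$ and one modulo $3$ have $s=1$, although their degree is unbounded over every field.

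Part 2 rests on three statements that do not mention learning.

**Theorem 3.5 (Structure).** *For all $k$ and $\mathcal Y$ there is an $r$ such that every $k$-rigid function $\{0,1\}^n\to\mathcal Y$ is $r$-algebraic.*

**Lemma 3.6 (Growth).** *If $\mathcal C$ is minor-closed and $k$-rigid, then $\log|\mathcal C_n|=\Theta(n^s+\log n)$ for an integer $0\le s<k$.*

**Lemma 3.7 (Distance).** *Two distinct members of a $k$-rigid family on the same cube disagree on at least a $2^{-k(2k-1)}$ fraction of it.*

We prove these three statements first and then derive Theorem 3.3. Throughout, we put $q=(|\mathcal Y|^k)!$. A quantity is *bounded* if it has an upper bound depending only on $k$, $|\mathcal Y|$ and the other fixed parameters, and not on $n$ or the function.

### 3.1 Groups from Rigidity

**Lemma 3.8.** *Let $y_0,y_1,\ldots\in\mathcal Y$. If the functions $\omega\mapsto y_{j+|\omega|}$ on $\{0,1\}^k$, for $j\ge0$, form a $k$-rigid family, then $y_q=y_0$.*

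*Proof.* A window of $k$ consecutive terms determines both the next term and the previous one. Two of the first $|\mathcal Y|^k+1$ windows coincide. So the sequence is periodic from the start, with period at most $|\mathcal Y|^k$. ∎

**Definition 3.9 (Cube groups).** A *cube group* over a group $G$ is a sequence of subgroups $\mathcal G^\ell\le G^{\{0,1\}^\ell}$ that contains the constant maps and is closed under minors. Let $G_j$ be the set of $z\in G$ for which the map $x\mapsto z^{x_1\cdots x_j}$ lies in $\mathcal G^j$.

**Lemma 3.10.**

(a) *The sets $G=G_0\supseteq G_1\supseteq\cdots$ are normal subgroups, and $[G_i,G_j]\subseteq G_{i+j}$. If $z\in G_j$ and $Q$ is an integer polynomial of degree at most $j$ in $\ell$ variables, then $z^{Q}\in\mathcal G^\ell$.*

(b) *Every $\gamma\in\mathcal G^\ell$ can be written as $\gamma(x)=\prod_S z_S^{x_S}$, in order of decreasing $|S|$. Here $z_S\in G_{|S|}$, and $z_S$ lies in the group generated by the values $\gamma(S')$ with $S'\subseteq S$. If $\gamma(x)$ depends only on $|x|$, then $z_S$ depends only on $|S|$.*

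(c) *Let $G$ act on a set containing $\xi$. If $\gamma,\gamma'\in\mathcal G^j$ satisfy $\gamma(\omega)\xi=\gamma'(\omega)\xi$ for all $\omega\ne\mathbf 1$, then $\gamma'(\mathbf 1)\xi\in G_j\gamma(\mathbf 1)\xi$.*

*Proof.* (a) Fixing a variable to $1$ gives the inclusions, and conjugating by constants gives normality. Taking commutators of maps in disjoint variables gives $[G_i,G_j]\subseteq G_{i+j}$. The map $z^Q$ is a product of minors of $z^{\pm x_1\cdots x_j}$.

(b) Process the sets $S$ in order of increasing size, keeping the current map equal to $1$ on all processed sets. Let $z_S$ be its value at $S$. Its restriction to subsets of $S$ is $z_S^{x_S}$, so $z_S\in G_{|S|}$. Multiply it on the right by $z_S^{-x_S}$, which changes it only on supersets of $S$. At the end the map is $1$. The last two claims follow by induction on $|S|$.

(c) Apply (b) to $\gamma^{-1}\gamma'$. Every $z_S$ with $S\neq[j]$ fixes $\xi$. Hence $\gamma'(\mathbf 1)\xi=\gamma(\mathbf 1)z_{[j]}\xi$, and $G_j$ is normal. ∎

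**Words.** Let $\Sigma=\{0,1\}^a$. A *block* is an ordered tuple of $a$ distinct variables, so an assignment to a block is a letter of $\Sigma$. A function on $\Sigma^N$ is *homogeneous* if it depends only on the word left after erasing all zero letters. It can then be evaluated on shorter words. A *word function* is a map $L:\Sigma^*\to\mathcal Y$ that is unchanged by erasing zero letters. We write $L_N$ for its restriction to $\Sigma^N$. We call $L$ $k$-rigid if every $L_N$ is. The $L_N$ then form a $k$-rigid family, since each is a minor of the next.

We use two standard facts.

* **(W1)** Given a function and enough disjoint blocks, in terms of $a$, $N$ and the number of values, its restriction to some $N$ of the blocks, in their original order, is homogeneous. This is Ramsey's theorem, applied to $j$-subsets of blocks for each $j\le N$.
* **(W2)** Suppose a collection of homogeneous $\mathcal Y$-valued functions is closed under shortening and has a member for every $N\geq1$. Then it contains all the $L_N$, $N\geq1$, of some word function. This is König's lemma.

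**Lemma 3.11.** *A $k$-rigid word function $L$ factors through a surjective homomorphism $w\mapsto[w]$ from $\Sigma^*$ to a group $G$ of exponent dividing $q$. The maps $x\mapsto[\pi(x)]$, for substitutions $\pi:\{0,1\}^\ell\to\Sigma^N$ and all $N$, form a cube group $\mathcal G$ over $G$. For each $\gamma\in\mathcal G^\ell$, the function $L\circ\gamma$ is a minor of some $L_N$.*

*Proof.* Identify $w$ and $w'$ if $L(\alpha w\beta)=L(\alpha w'\beta)$ for all words $\alpha,\beta$. The quotient $G$ is a monoid. The function $\omega\mapsto L(\alpha w^{j+|\omega|}\beta)$ is a minor of some $L_N$: let $\omega_i$ switch one copy of $w$ on or off. By Lemma 3.8, $[w]^q=1$, so $G$ is a group. The stated maps are closed under minors. They are closed under products by concatenation, and under inverses because $\gamma^{-1}=\gamma^{q-1}$. The last claim is immediate. ∎

### 3.2 Rigid Functions on Abelian Groups

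Let $\Gamma$ be an abelian group. The *cubes* of a function $g$ on $\Gamma$ are the maps $\omega\mapsto g(t_0+\sum_i\omega_it_i)$ on Boolean cubes. They are closed under minors. We call $g$ $k$-rigid if its cubes form a $k$-rigid family.

Write $\partial_tP(x)=P(x+t)-P(x)$. A map $P:\Gamma\to\mathbb F_p$ has *degree at most $d$* if all its $(d+1)$-fold derivatives vanish. By the Leibniz rule, products of maps of finite degree have finite degree. Call a function of finite range *$p$-polynomial* if the indicators of its level sets have finite degree over $\mathbb F_p$. Every map of finite degree into $\mathbb F_p$ is $p$-polynomial, and so is every function of finitely many $p$-polynomial functions.

**Lemma 3.12.** *There is an $r_0$, depending only on $k$ and $|\mathcal Y|$, such that every $k$-rigid $g:\mathbb Z_q^a\to\mathcal Y$ is a function of at most $r_0$ maps of degree at most $r_0$ into fields $\mathbb F_p$ with $p\le r_0$.*

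*Proof.* Consider any sequence of $k$-rigid functions $g_i:\Gamma_i\to\mathcal Y$ on finite abelian groups of exponent dividing $q$. Fix a nonprincipal ultrafilter on the indices, to which "almost all" will refer, and let $\Gamma=\prod_i\Gamma_i$. A *limit function* has the form $v(t)=\lim_i v_i(t_i)$, with all $v_i$ valued in one finite set. Let $g=\lim_i g_i$.

A universally quantified relation among finitely many values of limit functions holds on $\Gamma$ exactly when it holds on almost all $\Gamma_i$. Indeed, counterexamples can be chosen coordinatewise. In particular, $g$ is $k$-rigid. We also have the following.

**(F1)** *If every derivative of a limit function $v:\Gamma\to\mathbb F_p$ has finite degree, then so does $v$.*

To see this, choose $t_i$ to maximize the degree of $\partial_{t_i}v_i$. If $\partial_tv$ has degree at most $d$, then almost all $v_i$ have degree at most $d+1$.

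Let $\Gamma$ act on the compact space $\mathcal Y^\Gamma$ by translation, and let $X$ be the closure of the orbit of $g$. An *observable* is a continuous function $u$ from $X$ to a finite set. It depends on finitely many coordinates, so $\bar u(t)=u(tg)$ is a limit function.

**(F2)** *Let $u$ be an observable. Suppose that, on a closed set of tuples $(\xi_0,\dots,\xi_\ell)\in X^{\ell+1}$, the value $u(\xi_0)$ is determined by $\xi_1,\dots,\xi_\ell$. Then it is determined by $F(\xi_1),\dots,F(\xi_\ell)$ for some observable $F$.*

Indeed, the pairs of such tuples with different values of $u(\xi_0)$ form a compact set. Each pair differs in some coordinate of some $\xi_j$ with $j\ge1$, so finitely many coordinates suffice.

**Step I: a nilpotent group.** Let $E$ be the closure of the image of $\Gamma$ in $X^X$, known as the Ellis semigroup. Let $\mathcal E^\ell\subseteq E^{\{0,1\}^\ell}$ be the closure of the maps $\omega\mapsto t_0+\sum_i\omega_it_i$.

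The composition $ee'$ is continuous in $e$, and it is continuous in $e'$ when $e\in\Gamma$. Hence $E$ and $\mathcal E^\ell$ are compact semigroups, and $\Gamma$ commutes with $E$. Also $Eg=X$. The sets $\mathcal E^\ell$ are closed under minors, and contain the constants and the maps $\omega\mapsto e^{\omega_i}$ for $e\in E$.

For $\gamma\in\mathcal E^\ell$, $\xi\in X$ and $t\in\Gamma$, the map $\omega\mapsto(\gamma(\omega)\xi)(t)$ is a cube of $g$. Indeed, writing $\xi=e'g$ shows that it is a limit of such cubes, of which there are finitely many.

Taking $\gamma(\omega)=e^{j+|\omega|}$ and applying Lemma 3.8 gives $e^q=1$. So $\mathcal E$ is a cube group over the group $E$, with $E_1=E$. Taking $\gamma(\omega)=z^{\omega_1\cdots\omega_k}$ and comparing with a constant cube gives $E_k=\{1\}$. Thus $E$ is nilpotent of finite exponent, and so it is the direct product of its Sylow subgroups. It acts transitively on $X$, so every $\Gamma$-orbit in $X$ is dense.

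**Step II: separating the primes.** For each prime $p\mid q$, choose a positive integer $n_p$ that is $1$ modulo the $p$-part of $q^2$ and $0$ modulo the remaining factor of $q^2$. Then $e\mapsto e^{n_p}$ is the projection of $E$ onto its Sylow $p$-subgroup. Since $q^2\mid n_p(n_p-1)$ and $k!\mid q$, we have $q\mid\binom{n_p}{j}$ for $2\le j<k$.

We claim that if a net $t_\nu$ in $\Gamma$ converges to $e\in E$, then $n_pt_\nu\to e^{n_p}$. Let $\gamma\in\mathcal E^{n_p}$ be any cluster point of the maps $\omega\mapsto|\omega|t_\nu$. It is symmetric, equals $1$ at $\emptyset$, and equals $e$ on singletons. Lemma 3.10(b) gives
$$\gamma(\mathbf 1)=\prod_j z_j^{\binom{n_p}{j}},\qquad z_0=1,\quad z_1=e,\quad z_j\in E_j.$$
All factors with $j\geq2$ are trivial, which proves the claim.

Every point in the closure of $\{(tg,((n_pt)g)_p):t\in\Gamma\}$ therefore has the form $(eg,(e^{n_p}g)_p)$. Its first entry is determined by the others. Indeed, if $e^{n_p}g=e'^{\,n_p}g$ for all $p$, then every Sylow component of $e^{-1}e'$ fixes $g$. By (F2), there are a finite set $J\subseteq\Gamma$ and a function $\Psi$ such that
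$$g(t)=\Psi\big((g(n_pt+\tau))_{p\mid q,\ \tau\in J}\big)\qquad\text{for all }t\in\Gamma.\tag{1}$$

**Step III: one prime.** In this step, suppose that all $\Gamma_i$ are $p$-groups. We show that $g$ is $p$-polynomial. Here $n_pt=t$, so the claim in Step II shows that $E$ is a $p$-group.

We prove by induction on $j$ that $\bar u$ is $p$-polynomial for every $E_j$-invariant observable $u$. For $j=1$ the observable is constant, and the case $j=k$ includes $g$.

Let $u$ be $E_{j+1}$-invariant. On the closed set $\mathcal E^{j+1}g\subseteq X^{\{0,1\}^{j+1}}$, the value of $u$ at the vertex $\mathbf 1$ is determined by the other vertices, by Lemma 3.10(c). Let $F$ be given by (F2). For $z\in E_j$ and $\xi=eg$, the map
$$\omega\mapsto z^{\omega_1\cdots\omega_j}e^{\omega_{j+1}}g$$
has $z\xi$ at $\mathbf 1$, and $g$, $zg$ or $\xi$ at every other vertex. So $u(z\xi)$ is determined by $F(zg)$ and $F(\xi)$.

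Thus the functions $u\circ z$, for $z\in E_j$, are observables, and there are finitely many of them. Their stabilizer $K=\{z\in E_j:u\circ z=u\}$ contains $E_{j+1}$. Hence $Z=E_j/K$ is a finite abelian $p$-group.

For each $z\in Z\setminus\{1\}$, the set $\{u\circ z\ne u\}$ is open and nonempty. Since orbits are dense, finitely many of its $\Gamma$-translates cover $X$. So a suitable finite tuple $U$ of translates of $u$ is $K$-invariant and has the following property: for every $\xi$, the values $U(z\xi)$, $z\in Z$, are distinct.

Order the range of $U$, and let $\zeta(\xi)$ be the $z\in Z$ that minimizes $U(z^{-1}\xi)$. Then $\zeta$ is an observable, and $\zeta(z\xi)=z\zeta(\xi)$. The observables
$$u_z(\xi)=u\big(z\,\zeta(\xi)^{-1}\xi\big)\quad(z\in Z),\qquad \rho_t(\xi)=\zeta(t\xi)\,\zeta(\xi)^{-1}\quad(t\in\Gamma)$$
are $E_j$-invariant, so $\bar u_z$ and $\bar\rho_t$ are $p$-polynomial. Since $u(\xi)=u_{\zeta(\xi)}(\xi)$, it remains to show that $\bar\zeta$ is $p$-polynomial.

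Take a chain $Z=Z_0\supset Z_1\supset\dots\supset\{1\}$ with all indices equal to $p$. Suppose that $\bar\zeta\bmod Z_{i-1}$ is $p$-polynomial, as it is for $i=1$. Let $\chi:Z_{i-1}\to\mathbb F_p$ be a homomorphism with kernel $Z_i$. Using coset representatives, choose $\beta:Z\to\mathbb F_p$ with $\beta(zz')=\beta(z)+\chi(z')$ for $z'\in Z_{i-1}$.

Then $\partial_t(\beta\circ\bar\zeta)$ is a function of $\bar\rho_t$ and $\bar\zeta\bmod Z_{i-1}$, so it has finite degree. By (F1), $\beta\circ\bar\zeta$ has finite degree. Together with $\bar\zeta\bmod Z_{i-1}$, it determines $\bar\zeta\bmod Z_i$. Going down the chain completes the induction.

**Step IV: conclusion.** If the lemma fails, choose $g_i$ violating it for $r_0=i$. For each $p$ and $\tau$ in (1), apply Step III to the functions $g_i(\cdot+\tau_i)$ on the $p$-groups $n_p\Gamma_i$. It shows that $t\mapsto g(n_pt+\tau)$ is $p$-polynomial. Identity (1) and these finitely many degree bounds then hold for almost all $g_i$. This is a contradiction for large $i$. ∎

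### 3.3 From Groups Back to the Boolean Cube

**Lemma 3.13.** *Let $r_0$ be as in Lemma 3.12, and fix $M$. From any $k$-rigid $f:\{0,1\}^n\to\mathcal Y$ one can delete a bounded number of variables so that every restriction to at most $M$ remaining variables is $r_0$-algebraic.*

The number of deleted variables depends on $M$, but $r_0$ does not.

*Proof.* Call $g:\{0,1\}^M\to\mathcal Y$ *repeatable* if $g=L_1$ for a $k$-rigid word function $L$. If $g$ is not repeatable, then (W1) and (W2) give a bound on the number of disjoint blocks on which a $k$-rigid function can restrict to $g$. For each such $g$, delete a maximal disjoint family of these blocks. If fewer than $M$ variables remain, delete them too. Otherwise, the restriction to every remaining block is repeatable.

It suffices to show that a repeatable $g$ is $r_0$-algebraic. Take the cube group of Lemma 3.11, and expand the one-letter map as $[x]=\prod_Sz_S^{x_S}$. Since $z_S^q=1$, the formula
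$$\tilde g(x)=L\Big(\prod_Sz_S^{x_S}\Big)$$
extends $g$ to $\mathbb Z_q^M$.

Substituting $x=t_0+\sum_i\omega_it_i$ makes $x_S$ a polynomial in $\omega$ of degree at most $|S|$. By Lemma 3.10(a), every cube of $\tilde g$ is therefore a minor of some $L_N$. So $\tilde g$ is $k$-rigid, and Lemma 3.12 applies. Finally, a map of degree at most $r_0$ on $\mathbb Z_q^M$ restricts to a polynomial of degree at most $r_0$ on $\{0,1\}^M$, since the multilinear coefficients are iterated derivatives at $0$. ∎

The representations of different restrictions need not agree on their overlaps. The next lemma overcomes this.

**Lemma 3.14 (Local to global).** *For every $r_0\ge2$ there are $M$ and $r$ with the following property. If $f:\{0,1\}^n\to\mathcal Y$ is $k$-rigid and $f|_W$ is $r_0$-algebraic whenever $|W|\le M$, then $f$ becomes $r$-algebraic after a bounded number of variables are deleted.*

*Proof.* Let $p$ range over the primes up to $r_0$, and put $R=\max(r_0^{r_0},r_0^3)$. A *template* $\Pi$ consists of:

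* nonempty sets $Y_p\subseteq[R]$;
* a map $\Phi:\prod_pY_p\to\mathcal Y$;
* a number $d_p(\phi)\in\{0,\dots,R\}$ for each nonzero $\phi:Y_p\to\mathbb F_p$.

A *lift* of a function $g$ to $\Pi$ is a tuple $u=(u_p)$ of $Y_p$-valued functions such that $g=\Phi\circ u$ and $\deg(\phi\circ u_p)\le d_p(\phi)$ for all $p$ and all nonzero $\phi$. Restrictions of lifts are lifts. Every $r_0$-algebraic function lifts to some template, by grouping its polynomials by characteristic.

There are finitely many templates. We compare them first by $\sum_p|Y_p|$ and then by $\sum_{p,\phi}d_p(\phi)$. We prove the following by induction on $\Pi$.

> There is an $M_\Pi$ such that the conclusion holds, with $r=r_0R$, whenever $f$ is $k$-rigid and all its restrictions to at most $M_\Pi$ variables lift to $\Pi$.

This implies the lemma with $M=\sum_\Pi M_\Pi$. Indeed, if each $\Pi$ failed on some set of at most $M_\Pi$ variables, then the restriction to the union of these sets would have no lift.

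**Reductions.** Call two elements of $Y_p$ *interchangeable* if replacing one by the other never changes $\Phi$. If two distinct elements are interchangeable, merge them, reset all degree bounds to $R$, and use induction. So assume there is no such pair.

Let $a=1+\sum_{\Pi'<\Pi}M_{\Pi'}$. Call a block $B$ of $a$ variables *full* if $f|_B$ lifts to no smaller template. Let $N$ be a large bounded number, specified below.

If there are no $N$ disjoint full blocks, delete a maximal disjoint family of them. If fewer than $a$ variables remain, delete these too. Otherwise, the union argument above shows that the remaining function satisfies the inductive hypothesis for some $\Pi'<\Pi$.

So we may assume that there are $N$ disjoint full blocks. Let $T$ be their union. Any lift $\theta$ to $\Pi$ on a full block satisfies
$$\deg(\phi\circ\theta_p)=d_p(\phi)\qquad\text{for all $p$ and all nonzero }\phi.\tag{2}$$
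Indeed, each $\theta_p$ is onto, since otherwise we could shrink $Y_p$. Given this, a strict inequality would let us lower $d_p(\phi)$.

**Uniqueness.** We claim that *if $S\cap T=\emptyset$ and two lifts $u,u'$ of $f|_{T\cup S}$ agree on subsets of $T$, then $u(S)=u'(S)$.*

Let $\theta$ be their common restriction to $T$. For $x\subseteq T$, put $v(x)=u(S\cup x)$ and $v'(x)=u'(S\cup x)$. Choose positive integers $m_p$ that are $1$ modulo $p^R$ and $0$ modulo $(p')^R$ for the other primes $p'\le r_0$. Choose $N$ so that (W1) makes $(v,v')$ homogeneous on some $\sum_pm_p$ of the blocks. Let $B$ be the first of these blocks.

Take arbitrary letters $w_p$, and consider the word $\prod_pw_p^{m_p}$. A symmetric polynomial of degree at most $R$ in Boolean variables $\omega$ is a combination of the functions $\binom{|\omega|}{i}$ with $i\le R$. Modulo $p$, these have period $p^R$ in $|\omega|$, by Lucas' theorem. Apply this to $\phi\circ v_p$, with the variables $\omega_i$ switching the copies of one letter on and off. It shows that $v_p$ is unchanged when the exponents in the word are reduced modulo $p^R$. So $v_p$ has the same value on the word as on the single letter $w_p$, and likewise for $v'_p$.

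From now on regard $v,v',\theta$ as functions on $B$. Since $\Phi\circ v=\Phi\circ v'$ on every word, we obtain
$$\Phi\big((v_p(w_p))_p\big)=\Phi\big((v'_p(w_p))_p\big)\qquad\text{for all independent choices of letters }w_p.\tag{3}$$

The difference $\phi\circ v_p-\phi\circ\theta_p$ comes from monomials of $\phi\circ u_p$ that contain a variable of $S$. So its degree is less than $d_p(\phi)$, and the same holds for $v'_p$. With (2), this gives
$$\deg(\phi\circ v_p)=\deg(\phi\circ v'_p)=d_p(\phi)>\deg(\phi\circ v'_p-\phi\circ v_p)\tag{4}$$
for all nonzero $\phi$. Taking $\phi$ to be the indicator of an element shows that $v_p$ and $v_p'$ are onto.

If $v_p(w)=v_p(\bar w)$, then (3) and surjectivity show that $v'_p(w)$ and $v'_p(\bar w)$ are interchangeable, hence equal. So $v'_p=\sigma_p\circ v_p$ for a permutation $\sigma_p$ of $Y_p$. By (3), the product permutation $\sigma=(\sigma_p)_p$ preserves $\Phi$.

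Consider the linear operator $\Delta\phi=\phi\circ\sigma_p-\phi$. By (4), for nonzero $\phi$ either $\Delta\phi=0$ or $d_p(\Delta\phi)<d_p(\phi)$. Hence $\Delta^{R+1}=0$. In characteristic $p$ this gives $(1+\Delta)^{p^R}=1$, so $\sigma_p^{p^R}$ is the identity.

Therefore $\sigma^{m_p}$ acts as $\sigma_p$ on $Y_p$ and trivially on the other factors. It preserves $\Phi$, and no distinct elements are interchangeable, so $\sigma_p$ is the identity. Thus $v=v'$ on $B$. Evaluating at $\emptyset$ proves the claim.

**Gluing.** Let $\kappa\ge R$ be a bound from Lemma 3.2(c) for $\max(k,R+1)$-rigid functions with at most $|\mathcal Y|r_0^{r}$ values. Let $H$ bound the number of possible lifts on $aN$ variables, and set $M_\Pi=aN+H\kappa$.

Some lift $\theta$ of $f|_T$ extends to a lift of $f|_{T\cup S}$ for every $S$ disjoint from $T$ with $|S|\le\kappa$. Otherwise, take one failing $S$ for each $\theta$. Their union with $T$ has at most $M_\Pi$ variables and admits no lift.

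For such a set $S$, let $u(S)$ be the value at $S$ of an extension of $\theta$. By uniqueness, this is well defined, and $u$ is a lift of $f|_S$ on the subsets of $S$.

For $y\in Y_p$, let $P_{p,y}$ be the polynomial over $\mathbb F_p$ of degree at most $R$, in the variables outside $T$, that agrees with the indicator of $u_p=y$ on sets of size at most $R$. The two also agree on every $S$ with $|S|\le\kappa$, because both have degree at most $R$ on the subsets of $S$.

So, on sets of size at most $\kappa$, the values of the $P_{p,y}$ determine $u$, and hence $f$. By Lemma 3.2(a,c), the tuple $(f,(P_{p,y}))$ on the variables outside $T$ attains all its values on such sets. Hence the $P_{p,y}$ determine $f$ on all subsets of $[n]\setminus T$. There are at most $r_0R$ of them. ∎

*Proof of Theorem 3.5.* Take $r_0$ from Lemma 3.12 and then $M$ from Lemma 3.14. Together with Lemma 3.13, these show that a $k$-rigid function with boundedly many values becomes $O(1)$-algebraic after boundedly many variables are deleted. It remains to restore the deleted variables.

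We construct disjoint bounded sets $T_1,\dots,T_k$ such that each function $x\mapsto f(x\setminus T_i)$ is $O(1)$-algebraic. Given $V=T_1\cup\dots\cup T_{i-1}$, consider the function
$$x\mapsto(f(x\cup S))_{S\subseteq V}$$
on the variables outside $V$. It is $k$-rigid and has boundedly many values. So it becomes $O(1)$-algebraic after a bounded set $T_i$ is deleted. The resulting polynomials, together with the variables in $V$, determine $f(x\setminus T_i)$.

For each $x$, the map $\omega\mapsto f(x\setminus\bigcup_{i:\omega_i=1}T_i)$ is a $k$-variable minor of $f$. The completion rule expresses its value $f(x)$ at $\omega=0$ as a fixed function of its other $2^k-1$ values. Each of these is an $O(1)$-algebraic function of $x$. ∎

### 3.4 Counting and Separating the Concepts

*Proof of Lemma 3.6.* Call $j\ge1$ a *level* of $\mathcal C$ if there is a map $\psi:\mathbb Z\to\mathcal Y$ with $\psi(0)\ne\psi(1)$ such that $\psi\circ Q\in\mathcal C$ for every integer polynomial $Q$ of degree at most $j$. Every level is less than $k$, since $\psi(x_1\cdots x_j)$ is a conjunction. Let $s$ be the largest level, or $0$ if there is none.

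If $s\ge1$, sums of distinct multilinear monomials of degree $s$ give $2^{\binom ns}$ distinct concepts. In any case $|\mathcal C_n|\ge n$, since a nonconstant concept has a nonconstant one-variable minor. This proves the lower bound.

For a block $S$ of $j$ variables and $\omega\in\{0,1\}^j$, let $S_\omega$ be the set of entries selected by $\omega$. Call $T\subseteq[n]$ a *key* for $f$ if the following holds for all $s<j<k$ and all blocks $S,S'$ of $j$ variables outside $T$: whenever
$$f(W\cup S_\omega)=f(W\cup S'_\omega)\quad\text{for all }W\subseteq T\tag{5}$$
holds for every $\omega\ne\mathbf 1$, it also holds for $\omega=\mathbf 1$.

Suppose every concept has a key of bounded size. Record the key $T$, the values $f(W\cup S)$ for $W\subseteq T$ and $|S|\le s$, and the bounded tables that give the values at $\omega=\mathbf 1$ from the others. By induction on $j$, these determine $f$ on all sets of size less than $k$. By Lemma 3.2(b), they identify $f$ within $\mathcal C_n$. They take $O(n^s+\log n)$ bits, as required.

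Suppose instead that there are concepts $f$ whose smallest keys are arbitrarily large. Start from $T_0=\emptyset$. Let $S_i,S_i'$ witness that $T_{i-1}$ is not a key, and put $T_i=T_{i-1}\cup S_i\cup S'_i$. By Lemma 3.2(b), the failure of (5) at $\omega=\mathbf 1$ occurs for some $W_i\subseteq T_{i-1}$ with $|W_i|<k$.

The sets $S_i\cup S'_i\cup W_i$ are distinct and have size less than $3k$. By the sunflower lemma [9], arbitrarily many of them have the same pairwise intersection $A$. Discard the first of these. For each of the others, $A\subseteq T_{i-1}$, so $A\subseteq W_i$. Removing $A$ leaves disjoint sets, which we order and use as blocks. All blocks preceding block $i$ lie in $T_{i-1}$.

Fix the variables of $A$ to $1$. By pigeonhole, we may assume that the blocks have one size $a$ and one value of $j$. We may also assume that
$$\omega\mapsto(W_i\setminus A)\cup(S_i)_\omega\qquad\text{and}\qquad\omega\mapsto(W_i\setminus A)\cup(S'_i)_\omega$$
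define the same substitutions $\pi,\pi':\{0,1\}^j\to\Sigma$ on every block. There are finitely many choices of $(a,j,\pi,\pi')$. So (W1) and (W2) give a word function $L$, with every $L_N$ in $\mathcal C$, such that
$$L(\alpha\,\pi(\omega))=L(\alpha\,\pi'(\omega))\ \text{ for all words $\alpha$ and all }\omega\ne\mathbf 1,\qquad L(\pi(\mathbf 1))\ne L(\pi'(\mathbf 1)).$$

Let the group $G$ of Lemma 3.11 act on functions $\xi:G\to\mathcal Y$ by $(z\xi)(\alpha)=\xi(\alpha z)$. Lemma 3.10(c), with $\xi=L$, shows that $G_j$ contains some $z\neq1$. By the construction of $G$, there are $\alpha,\beta$ with $L(\alpha z\beta)\ne L(\alpha\beta)$. By Lemma 3.10(a), the map $\psi(i)=L(\alpha z^i\beta)$ shows that $j$ is a level. This contradicts $j>s$. ∎

The next proof uses random subcubes in the manner of [2]. It relies on the small-set expansion theorem [19, Chapter 9]. If $A\subseteq\{0,1\}^n$ has density $\mu$, $x$ is uniform, and $y$ is obtained by flipping each bit of $x$ independently with probability $\tau\le1/2$, then $\Pr[x,y\in A]\le\mu^{1/(1-\tau)}$.

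*Proof of Lemma 3.7.* Let $A$ be the disagreement set and $\mu>0$ its density. Independently assign each coordinate to one of $k$ parts, each with probability $1/(2k)$, or to no part. Let $x^\omega$ be a uniform point $x$ with the parts selected by $\omega$ flipped. If $x\in A$, rigidity forces $x^\omega\in A$ for some $\omega\ne0$. The flip probability of $x^\omega$ lies between $1/(2k)$ and $1/2$. Hence $\mu\le2^k\mu^{1+1/(2k-1)}$, which gives the bound. ∎

### 3.5 Proof of the Dichotomy

*Proof of Theorem 3.3.* The lower bounds share one observation. Suppose any two concepts of a family differ somewhere in every ball of radius $b$. Then *any hypothesis has adversarial risk at most $0.9$ for at most ten of them*. Indeed, the sets of points $x$ at which $h$ agrees with $c$ on the whole ball around $x$ are disjoint for different $c$.

**Proving Part 1(a).** By minor-closure, there are labels $y_0\neq y_1$ such that $\mathcal C_n$ contains the following concept $c_v$ for each $v\in\{0,1\}^b$. It equals $y_1$ on points with prefix $v$, and $y_0$ elsewhere. The observation applies to these concepts.

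Fix the $m$ instances and the learner's coins. For all but at most $m$ choices of $v$, every label is $y_0$, so the learner outputs the same hypothesis. It therefore succeeds for at most $m+10$ choices of $v$. Averaging gives $0.51\cdot2^b\le m+10$.

**Proving Part 1(b).** The $40$ least likely prefixes have total probability at most $40\cdot2^{-b}\le\lambda/4$. By Markov's inequality, with probability at least $3/4$ at most $\lambda m$ examples have these prefixes. In that case the attacker removes them all.

Choose $v$ uniformly among the $40$ prefixes. After the removal, the learner's input does not depend on $v$. Its average success probability is thus at most $1/4+10/40<0.51$.

**Proving Part 2(a).** By Lemma 3.2(d), the class is $k$-rigid for some $k$. Apply Theorem 3.5.

**Proving Part 2(b).** Let $\mu=2^{-k(2k-1)}$ and $\lambda=\mu/5$. The learner outputs a concept with the fewest errors on the poisoned sample. By Lemma 3.7 and the Chernoff bound, except with probability $|\mathcal C_n|e^{-\mu m/8}$, every wrong concept errs on at least $\mu m/2$ of the original examples. After poisoning it still has at least $0.3\mu m$ errors, while the target has at most $0.2\mu m$. Lemma 3.6 gives the stated sample size.

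**Proving Part 2(c).** By Lemma 3.2(b), the observation applies to all of $\mathcal C_n$. With the instances and coins fixed, the learner has at most $|\mathcal Y|^m$ possible outputs. So $10|\mathcal Y|^m\ge0.51|\mathcal C_n|$, and Lemma 3.6 finishes the proof. ∎

*Proof of Corollary 3.4.* Theorem 3.3 shows that (i), (ii) and (iii) are equivalent and imply (iv). Conversely, suppose a conjunction of length $\ell$ is $r$-algebraic. Negate variables so that its special point is $\mathbf 1$. The tuple of its polynomials is $(r+1)$-rigid, has at most $r^r$ values, and attains one of them only at $\mathbf 1$. Lemma 3.2(c) bounds $\ell$ in terms of $r$. ∎

## 4 Extensions

**Extension to efficient learners.** *If a conjunction-free minor-closed class is PAC learnable in polynomial time under the uniform distribution, even improperly, then it is learnable in polynomial time against every evasion budget.*

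Let the class be $k$-rigid. Run the given learner with error $\delta/(2(n+1)^k)$ and failure probability $\delta/2$, and pick a uniform point $x_0$. With probability at least $1-\delta$, the hypothesis is correct on the whole ball of radius $k-1$ around $x_0$. Store these labels.

To classify $x$, walk from $x_0$ to $x$ one bit at a time, maintaining the labels on the ball around the current point. Each new point is at distance $k$ from the previous center. All other vertices of the face they span lie in the previous ball, so the completion rule gives the new label. The rule is a fixed finite table. Hence this hypothesis equals the target and can be evaluated in time $n^{O(k)}$.

**Extension to other distributions.** The lower bounds of Theorem 3.3 already hold for every distribution, with no concentration assumption. For upper bounds, suppose that the probabilities of neighboring points differ by at most a constant factor $\Lambda$, as in [11, 12]. In a $k$-rigid class, every point is within distance $k-1$ of the disagreement set of any two distinct concepts. That set therefore has probability at least $(\Lambda(n+1))^{-(k-1)}$. So polynomially many examples identify the target, and conditions (i), (iii) and (iv) of Corollary 3.4 remain equivalent.

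## 5 Conclusion and Open Questions

For minor-closed classes on the Boolean cube, long conjunctions are the only obstacle to learning against more than logarithmically many flips. The classes that avoid them are built from boundedly many low-degree polynomials. They can be learned exactly under a constant rate of poisoning, and their sample complexity is logarithmic or an integer power of the dimension.

**Open questions.** The proof of Theorem 3.5 uses compactness and gives no explicit bound on $r$. It would be useful to know how $r$ grows with the length of the excluded conjunction. Our results also do not locate the threshold of a particular class within the range $b=O(\log n)$. Finally, Section 4 reduces efficient learning of conjunction-free classes under evasion to their ordinary efficient PAC learning. We do not determine for which of these classes the latter is possible.
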